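# Normal barriers with real spectrum on cones that are not hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kriebel's one-sided power cone has a negative-curvature barrier, yet two nonreal roots prevent it from being a hyperbolicity cone. We ask whether such obstructions persist when the real roots of a hyperbolic polynomial may be replaced by positive measures on the real line. For a regular cone in $\mathbb R^n$, $n\ge3$, whose cross-section has $C^{2,\varepsilon}$ boundary, we prove that a normal barrier with this *real spectrum* exists exactly when the boundary is positively curved. The statement is false for $C^2$ boundaries. We also classify the semialgebraic cones in $\mathbb R^3$ that have such barriers. An explicit non-hyperbolic quartic cone has one, while Kriebel's cone, the exponential cone, and the power cones with exponent other than $1/2$ have none. Barriers with real spectrum satisfy the negative-curvature inequality at every odd order. They can be limits of multiples of hyperbolic barriers only on hyperbolicity cones.

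## 1 The question and the answer

Tunçel [1, Open Problem 1] asked for an algebraic cone that has a normal barrier with negative curvature but is not a hyperbolicity cone. Kriebel [2] gave the example
$$K_1=\{(x,y,z)\ge0: xy^2\ge z^3\}.$$
His proof of non-hyperbolicity finds two nonreal roots in every polynomial that vanishes on the boundary. It leaves open whether a barrier could have real "roots" spread continuously along each line. We ask which cones carry such a barrier.

Throughout, $K\subset\mathbb R^n$ is a regular cone: closed, convex, pointed and full-dimensional. We write $\Omega$ for a compact cross-section of $K$. As in [1, 2], *normal* means logarithmically homogeneous and self-concordant. For $a\in\operatorname{int}K$ and $u\in\mathbb R^n$, let $I(a,u)=[\lambda_-,\lambda_+]$, where
$$\lambda_-=\max\{\lambda:u-\lambda a\in K\},\qquad \lambda_+=\min\{\lambda:\lambda a-u\in K\}.$$
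A continuous function $F$ on $\operatorname{int}K$ has *real spectrum* if, for all such $a,u$, there is a positive measure $\mu_{a,u}$ on $I(a,u)$, of fixed finite mass $\nu$, with
$$F(sa+tu)=F(a)-\int\log(s+t\lambda)\,d\mu_{a,u}(\lambda)\qquad(sa+tu\in\operatorname{int}K).\tag{1}$$
A *real-spectrum barrier* is a normal barrier satisfying (1). Its parameter is $\nu$.

If $F=-\log H$ with $H$ hyperbolic, then $\mu_{a,u}$ counts the eigenvalues of $u$ with respect to $a$ [3, 4]. We show in Section 2 that (1) alone implies
$$D^{2k+1}F(a)[h,u,\dots,u]\le0\qquad(k\ge0,\ a\in\operatorname{int}K,\ h\in K,\ u\in\mathbb R^n).\tag{2}$$
The case $k=1$ is negative curvature of the barrier. When we call a *boundary* positively curved, we mean that its second fundamental form is everywhere definite.

**Theorem 1.** *Let $n\ge3$, and let $\partial\Omega$ be of class $C^{2,\varepsilon}$ for some $\varepsilon>0$. Then $K$ has a real-spectrum barrier if and only if $\partial\Omega$ is positively curved. For $n=3$ there are cones with positively curved $\partial\Omega$ of class $C^2$ that have no real-spectrum barrier.*

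The obstruction is local and requires no smoothness.

**Theorem 2.** *Let $K$ have a real-spectrum barrier. Cut $K$ by a two-dimensional affine plane that meets $\operatorname{int}K$ and avoids $0$. Suppose that near a boundary point the section is, in affine coordinates, the epigraph of a convex function $g$ with $g(0)=g'(0+)=0$ and $g(x)>0$ for $x>0$. Then*
$$\lim_{x\downarrow0}g(x)/x^2=c\quad\text{for some }0<c<\infty.$$
*If also $g'(0-)=0$, the limit from the left exists and equals $c$.*

**Theorem 3.** *A regular semialgebraic cone in $\mathbb R^3$ has a real-spectrum barrier if and only if each arc into which the corners of $\Omega$ divide $\partial\Omega$ is either a segment or is $C^2$ and positively curved, endpoints included. When there are no corners, the condition applies to the whole closed curve.*

**Theorem 4.** *Let a normal barrier for $K$ be the pointwise limit of functions $-c_k\log H_k$, with $c_k>0$ and $H_k$ hyperbolic. Assume that each point of $\operatorname{int}K$ lies in the open hyperbolicity cone of $H_k$ for all large $k$. Then $K$ is a hyperbolicity cone.*

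The section $y=1$ of $K_1$ has the boundary arc $x=z^3$. By Theorem 2, $K_1$ has no real-spectrum barrier of any parameter. The same conclusion holds for:

- the one-sided and two-sided power cones with exponent $\alpha\in(0,1)\setminus\{1/2\}$, by the arc $x=z^{1/\alpha}$;
- the exponential cone $\operatorname{cl}\{x\ge y\exp(z/y),\ y>0\}$, by the arc $x=y\exp(-1/y)$ in the plane $z=-1$;
- the $\ell_p$ cones with $n\ge3$, $1<p<\infty$ and $p\ne2$.

On the other hand, Theorem 1 supplies a real-spectrum barrier for
$$K_2=\{(w,x,y):w\ge0,\ q\ge0\},\qquad q=w^4-w^2(x^2+y^2)-x^4-y^4.$$
Section 6 shows that $K_2$ is not a hyperbolicity cone. Thus Tunçel's question still has a positive answer when its one inequality is replaced by (1), and hence by all the inequalities (2).

Negative curvature of hyperbolic barriers is due to Güler [4], and its algorithmic uses are developed in [5, 6]. Saunderson [7, Section 6] showed that hyperbolic barriers have a stronger property: $t\mapsto DF(a+tu)[h]$ is operator monotone on $(0,\infty)$ for $u,h\in K$. Formula (3) below extends this to every real-spectrum barrier. Our construction is not in closed form, and we do not estimate its parameter. We also do not classify nonsmooth cones in dimension four or more.

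## 2 Spectral measures and normality

Identity (1) determines the moments of $\mu_{a,u}$, so the measure is unique. It follows that $\mu_{a,u}$ is weakly continuous in $(a,u)$. It also follows that $\mu_{ca,\,sa+tu}$, for $c>0$, is the image of $\mu_{a,u}$ under $\lambda\mapsto(s+t\lambda)/c$. Let $T=\operatorname{int}K+i\mathbb R^n$.

**Proposition 5.** *Let $F$ be continuous on $\operatorname{int}K$, with $F(ta)=F(a)-\nu\log t$ for $t>0$. The following are equivalent.*

(a) *$F$ has real spectrum.*

(b) *$F$ extends holomorphically to $T$, and for each $h\in\operatorname{int}K$ there is $e\in\operatorname{int}K$ such that $\operatorname{Re}DF(z)[h]\le0$ on $e+i\mathbb R^n$.*

(c) *$F$ extends holomorphically to $T$, and $\operatorname{Re}DF(z)[h]\le0$ for all $z\in T$ and $h\in K$.*

*In that case, for each $h\in K$ there is a positive measure $\mu^h_{a,u}$ on $I(a,u)$ with*
$$-DF(a+tu)[h]=\int\frac{d\mu^h_{a,u}(\lambda)}{1+t\lambda}\qquad(a+tu\in\operatorname{int}K).\tag{3}$$

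*Proof.* Assume (a), and put $\Phi(a,u,t)=F(a)-\int\log(1+t\lambda)\,d\mu_{a,u}$. For $(a,u)$ in a compact set, $\Phi$ is continuous and is holomorphic in $t$ outside two real rays $|t|\ge\delta$. For small real $t$ it equals $F(a+tu)$, so $(\partial_{u_j}-t\partial_{a_j})\Phi=0$ as a distribution in $(a,u)$. Pair this identity with a test function and continue it in $t$ to $t=i$. The result is the Cauchy–Riemann system in $a+iu$. Hence
$$F(a+iu)=F(a)-\int\log(1+i\lambda)\,d\mu_{a,u}\tag{4}$$
defines a holomorphic extension. Replacing $a$ by $ca$ and differentiating at $c=1$ gives
$$-DF(a+iu)[a]=\int\frac{d\mu_{a,u}}{1+i\lambda}.\tag{5}$$
This proves (b) with $e=h$.

Assume (b), and let $G=-DF(\cdot)[h]$. For $z\in T$, the identity $G(\zeta z)=G(z)/\zeta$ holds for $\zeta>0$, and hence on the convex set $\{\zeta\in\mathbb C:\zeta z\in T\}$. So $G$ extends to $\mathbb C^*T$ as a holomorphic function of degree $-1$. For $\delta>0$, the function $\zeta\mapsto G(\delta e+iu+\zeta a)$ is holomorphic on $\operatorname{Re}\zeta\ge0$ and vanishes at infinity. Its real part is nonnegative on the imaginary axis, and therefore at $\zeta=1$. Letting $\delta\downarrow0$ and using continuity in $h$ gives (c).

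Assume (c). The function $\Gamma(\zeta)=G(\zeta a-u)$ is holomorphic off $I(a,u)$ and real on $\mathbb R\setminus I(a,u)$, and $\zeta\Gamma(\zeta)\to G(a)$ at infinity. For $\operatorname{Im}\zeta>0$ we have $\Gamma(\zeta)=-iG(-i\zeta a+iu)$, so $\operatorname{Im}\Gamma\le0$. Nevanlinna's representation gives
$$\Gamma(\zeta)=\int\frac{d\mu^h_{a,u}(\lambda)}{\zeta-\lambda}$$
with a positive measure of mass $G(a)$ on $I(a,u)$. Setting $\zeta=-1/t$ yields (3). For $h=a$ the mass is $\nu$, and Euler's identity turns (3) into
$$DF(a+tu)[u]=-\int\frac{\lambda\,d\mu^a_{a,u}}{1+t\lambda}.$$
Integration, homogeneity and analytic continuation give (1). ∎

Differentiating (3) $2k$ times at $t=0$ proves (2). In particular, $F$ is nonincreasing in the directions of $K$.

**Lemma 6.** *Let $F$ have real spectrum. For $b\in\partial K$, the number*
$$\operatorname{mult}(b):=\mu_{a,b}(\{0\})=\lim_{t\downarrow0}\frac{F(b+ta)}{\log(1/t)}$$
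*does not depend on $a\in\operatorname{int}K$. The function $F$ is a normal barrier if and only if $\operatorname{mult}\ge1$ on $\partial K$. In that case, each endpoint of $I(a,u)$ has $\mu_{a,u}$-mass at least $1$.*

*Proof.* The measure $\mu_{a,b}$ is supported in $[0,\infty)$, and the limit follows from (1) by dominated convergence. Any two interior points dominate positive multiples of each other in the order of $K$. Monotonicity of $F$ therefore makes the limit independent of $a$.

If $F$ is normal, then $b$ lies outside the open unit Dikin ellipsoid at $b+ta$. Thus
$$1\le t^2D^2F(b+ta)[a,a]=\int\frac{t^2}{(t+\lambda)^2}\,d\mu_{a,b}\longrightarrow\operatorname{mult}(b).$$

Conversely, suppose $\operatorname{mult}\ge1$. The endpoint claim follows by taking $b=u-\lambda_-a$ and $b=\lambda_+a-u$. With $\Lambda=\max|\lambda_\pm|$, it gives $D^2F(a)[u,u]=\int\lambda^2d\mu_{a,u}\ge\Lambda^2$. Hence
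$$|D^3F(a)[u,u,u]|=2\Big|\int\lambda^3d\mu_{a,u}\Big|\le2\Lambda\,D^2F(a)[u,u]\le2\,D^2F(a)[u,u]^{3/2}.$$
Finally, $F\ge F(b+ta)$ at all interior points close enough to $b$, and $F(b+ta)\to\infty$ as $t\downarrow0$. So $F$ tends to $+\infty$ at the boundary. ∎

## 3 The construction for positively curved cones

We prove the existence statement of Theorem 1, assuming as we may that $\varepsilon<1$. Put $d=n-1$, place the origin of $\mathbb R^d$ inside $\Omega$, and let $P$ be the polar body. Identify $\mathbb R^n$ with the affine functions on $\mathbb R^d$, so that $K$ consists of those that are nonnegative on $P$.

The halved squared gauges of $\Omega$ and $P$ are Legendre conjugates. Away from the origin, the first is $C^{2,\varepsilon}$ with positive definite Hessian. By the inverse function theorem, so is the second. Smoothing $1-\|\cdot\|_P^2$ near the origin gives a function $r$ with $\varepsilon$-Hölder Hessian and $\operatorname{int}P=\{r>0\}$. On $\partial P$ it satisfies $\nabla r\ne0$ and $\nabla^2r\prec0$.

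For a unit vector $\theta$, let $\omega_\theta$ minimize $\langle\theta,\cdot\rangle$ on $P$, and use coordinates
$$\omega=\omega_\theta+p\theta+y,\qquad y\in\theta^\perp.$$
On $P$, the depth $p$ ranges over an interval $[0,\ell_\theta]$. Let $P_p$ be the slice at depth $p$. All constants below are uniform in $\theta$. We have $r\le Cp$ on $P$. Positive curvature gives, for small $p$,
$$\{|y|\le c\sqrt p\}\subset P_p\subset\{|y|\le C\sqrt p\}.\tag{6}$$

We will construct a real distribution $\Sigma$, supported in $P$, whose images under $p$ satisfy
$$p_*(h\Sigma)\ge0\quad(h\in K),\qquad (p_*\Sigma)(\{0\})\ge1,\qquad\text{for every }\theta.\tag{7}$$
This suffices. Indeed, $F(z)=-\langle\Sigma,\log z\rangle$ is holomorphic on $T$ and logarithmically homogeneous, with $\nu=\langle\Sigma,1\rangle\ge1$. Each $u\in\mathbb R^n$ is an affine function of $p$ for some $\theta$, so
$$-\operatorname{Re}DF(1+iu)[h]=\langle h\Sigma,(1+u^2)^{-1}\rangle\ge0.$$
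By Proposition 5, $F$ has real spectrum. Each nonzero $b\in\partial K$ is a positive multiple of $p$ for some $\theta$, so $\operatorname{mult}(b)\ge1$. By Lemma 6, $F$ is normal.

The distribution will be obtained from a high power of the Laplacian. Since $r$ has only $2+\varepsilon$ derivatives, we first smooth its level $t$ at scale $\sqrt t$. Let $r_t$ be the mollification of $r$ at scale $\sqrt t$ by a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1$ and $2$. Taylor's formula gives
$$\begin{aligned}|\partial^\alpha(r_t-r)|&\le Ct^{(2+\varepsilon-|\alpha|)/2}&&(|\alpha|\le2),\\ |\partial^\alpha r_t|&\le C_\alpha t^{(2+\varepsilon-|\alpha|)/2}&&(|\alpha|\ge3).\end{aligned}\tag{8}$$
Fix $t_0$ such that $|r_t-r|\le t/2$ for $t\le t_0$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$, and put $m=d+2$. For $\beta\ge2m-1$, let $\kappa=\beta-(d-1)/2$, so that $\kappa>m+1$. Define
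$$W_\beta=\int_0^{t_0}t^{\kappa-1}\chi(r_t/t)\,dt,\qquad M_\beta(p)=\int W_\beta\,dy,\qquad Y_\beta(p)=\int y\,W_\beta\,dy.$$
The function $W_\beta$ is continuous and supported in $P$.

**Lemma 7.** *The functions $M_\beta,Y_\beta$ are $C^{2m}$ on $(0,\ell_\theta)$. For each $p_1>0$, their derivatives up to order $2m$ are bounded on $[p_1,\ell_\theta-p_1]$. There is a positive continuous function $c_\beta(\theta)$ such that, for $0\le j\le2m$ and $p\downarrow0$,*
$$\partial_p^j\big(M_\beta-c_\beta(\theta)p^\beta\big)=O(p^{\beta-j+\varepsilon/2}),\qquad \partial_p^jY_\beta=O(p^{\beta-j+1/2+\varepsilon/2}).$$
*All bounds are uniform in $\theta$.*

*Proof.* We use one integration by parts. Suppose $\psi(R(\xi,\eta))$ is compactly supported in $\eta$ and $\nabla_\eta R\ne0$ on its support. Then
$$\partial_\xi\int\psi(R)\,k\,d\eta=\int\psi(R)\big(\partial_\xi k-\operatorname{div}_\eta(kX)\big)\,d\eta,\qquad X=\frac{\partial_\xi R\;\nabla_\eta R}{|\nabla_\eta R|^2}.\tag{9}$$

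The hyperplanes with $p\in[p_1,\ell_\theta-p_1]$ form a compact family, and each meets $\partial P$ transversally. For small $t$, therefore, $|\nabla_yr_t|\ge c$ on their intersections with the support of $\chi(r_t/t)$. Apply (9) $j$ times, with $R=r_t$ in the variables $(p,y)$. By (8),
$$\partial_p^j\int f\,\chi(r_t/t)\,dy=O(t^{-j/2})\qquad(f=1\text{ or }f=y_i).$$
For $t$ bounded below, direct differentiation gives the same bound. It is integrable against $t^{\kappa-1}dt$, which proves the assertions away from the endpoints.

Near $p=0$, fix a small $\rho>0$ and substitute
$$p=\rho\xi,\qquad y=\sqrt\rho\,\eta,\qquad t=\rho\tau,\qquad \tfrac12\le\xi\le2.$$
Write $r_t/\rho=R_0+E$, where
$$R_0=\gamma\xi-Q(\eta),\qquad\gamma=|\nabla r(\omega_\theta)|,\qquad Q(\eta)=-\tfrac12\nabla^2r(\omega_\theta)[\eta,\eta].$$
Set $R_s=R_0+sE$ for $0\le s\le1$. If $R_s\ge\tau$, then $R_0\ge\tau$ or $r\ge t/2$. By (6) and $r\le Cp$, either alternative confines $(\eta,\tau)$ to a fixed bounded set. On such a set, Taylor's formula at $\omega_\theta$ and (8) give
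$$|\partial_{\xi,\eta}^\alpha E|\le C_\alpha\,\rho^{\varepsilon/2}\,\tau^{-\max(|\alpha|-2,\,0)/2}.\tag{10}$$

For $f=1$ or $f=\eta_i$, consider
$$J=\int f\,\big(\chi(R_1/\tau)-\chi(R_0/\tau)\big)\,d\eta=\frac1\tau\int_0^1\!\!\int\chi'(R_s/\tau)\,fE\,d\eta\,ds.$$
We claim that
$$|\partial_\xi^jJ|\le C\rho^{\varepsilon/2}\tau^{-1-j/2}.\tag{11}$$
For $\tau$ bounded below, this is immediate from (10). If $\tau$ and $\rho$ are small, then $|R_0|\le\gamma/4$ on the support of the integrand. There $Q(\eta)\ge\gamma/4$, and so $|\nabla_\eta R_s|\ge c$. The field $X$ for $R_s$ then satisfies $|\partial^\alpha X|\le C_\alpha\tau^{-|\alpha|/2}$. Also $|\partial^\alpha(fE)|\le C_\alpha\rho^{\varepsilon/2}\tau^{-|\alpha|/2}$. Each application of (9) thus costs at most a factor $C\tau^{-1/2}$, which proves (11).

Since $\kappa>m+1$, the bound (11) is integrable against $\tau^{\kappa-1}d\tau$ for $j\le2m$. The model term is
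$$\int_0^\infty\!\!\int f\,\chi(R_0/\tau)\,d\eta\;\tau^{\kappa-1}d\tau=C_\chi\int f\,(\gamma\xi-Q(\eta))_+^\kappa\,d\eta,\qquad C_\chi>0.$$
It equals $c_\beta(\theta)\xi^\beta$ for $f=1$, and vanishes for $f=\eta_i$ because $Q$ is even. The substitution contributes a factor $\rho^\beta$ to $M_\beta$ and $\rho^{\beta+1/2}$ to $Y_\beta$. Evaluating at $\xi=1$ finishes the proof. ∎

Now let $W=W_{2m-1}+W_{2m-1+\varepsilon/4}$, and let $M,Y$ be the corresponding sums. The first summand will produce an atom at $p=0$, and the second will dominate the errors near it. Write $h\in K$ as $h_0(p)+\langle h',y\rangle$. Since affine functions of $y$ are harmonic,
$$p_*(h\,\Delta^mW)=h_0M^{(2m)}+\langle h',Y^{(2m)}\rangle\tag{12}$$
as distributions on $\mathbb R$.

The error terms in Lemma 7 vanish at $p=0$ together with their first $2m-1$ derivatives, and their $2m$-th derivatives are integrable. Near $p=0$, the distribution (12) is therefore the sum of the atom
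$$(2m-1)!\,c_{2m-1}(\theta)\,h(\omega_\theta)\,\delta_0$$
and an integrable function supported in $p\ge0$. Because $h\ge0$ on $P_p$, the first inclusion in (6) gives $|h'|\le Ch_0(p)/\sqrt p$. So the integrable function is at least
$$h_0(p)\big(c\,p^{\varepsilon/4-1}-C\,p^{\varepsilon/2-1}\big).$$
This is nonnegative for $0<p<2p_1$, with $p_1$ independent of $h$ and $\theta$. Replacing $\theta$ by $-\theta$ treats the other endpoint.

For $p\in[p_1,\ell_\theta-p_1]$, the slice $P_p$ contains a ball of fixed radius, on which $h$ is affine and nonnegative. The absolute value of (12) is then at most
$$C\big(|h_0(p)|+|h'|\big)\le N\int_{P_p}h\,dy,$$
with $N$ independent of $h,p,\theta$. A sufficiently large multiple of $\Delta^mW+N\mathbf 1_P$ therefore satisfies (7).

## 4 Excluding every other order of contact

We prove Theorem 2. Let $b$ be the given boundary point and $v$ the direction of the $x$-axis. Rescale the $y$-axis so that the point $e$ with coordinates $(0,1)$ is interior. The change $(x,y)\mapsto(x,y)/(1-y)$ affects neither the hypotheses nor the conclusions. We may thus assume
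$$g(x)=\min\{y:b+xv+ye\in K\}.$$
By Proposition 5, the functions
$$A(w,y)=-DF(wb+ye+iv)[b],\qquad B(w,y)=-DF(wb+ye+iv)[e]$$
are holomorphic, with nonnegative real parts, for $\operatorname{Re}w,\operatorname{Re}y>0$.

We need two consequences of the Herglotz representation. If $\phi$ is holomorphic on the right half-plane and $\operatorname{Re}\phi\ge0$, then along the positive axis
$$\zeta\operatorname{Re}\phi(\zeta)\ \text{is nondecreasing},\qquad \lim_{\zeta\to\infty}\phi(\zeta)/\zeta\ \text{exists in }[0,\infty).\tag{13}$$

**The order of contact.** For $w=\exp s$ and $y=\exp t$, put $V(s,t)=-\operatorname{Re}F(wb+ye+iv)$. Then $V_s=w\operatorname{Re}A$ and $V_t=y\operatorname{Re}B$ are nonnegative. By (5),
$$S:=V_s+V_t=\int\frac{d\mu_{wb+ye,\,v}}{1+\lambda^2}\le\nu.$$
Inversion preserves the right half-plane, so (13) applies to the functions $A(\zeta w,\zeta^{\pm1}y)$ and $B(\zeta^{\pm1}w,\zeta y)$ of $\zeta$. It shows that the Hessian of $V$ is diagonally dominant:
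$$V_{ss}\ge|V_{st}|,\qquad V_{tt}\ge|V_{st}|.\tag{14}$$

We claim that $S$ has a limit as $s\to+\infty$, $t\to-\infty$ and $s+t\to+\infty$. By (14), $V_s$ is nondecreasing in both directions $(1,\pm1)$. Since $s\pm t\to+\infty$, it follows that $V_s\to\sup V_s$. Integrating the first inequality in (14) shows that $V_t(+\infty,t)$ exists and that
$$|V_t(s,t)-V_t(+\infty,t)|\le\sup V_s-V_s(s,t)\longrightarrow0.$$
The function $V_t(+\infty,t)$ is bounded and nondecreasing in $t$, so it converges as $t\to-\infty$. This proves the claim.

Similarly, $S$ has a limit as $s\to+\infty$, $t\to-\infty$ and $s+t\to-\infty$. Here $V_t\to\inf V_t$, and
$$|V_s(s,t)-V_s(s,-\infty)|\le V_t(s,t)-\inf V_t\longrightarrow0,$$
where $V_s(s,-\infty)$ is bounded and nondecreasing in $s$.

Now take $w=1/x$ and $y=g(x)/x$. As $x\downarrow0$, we have $s\to+\infty$ and $t\to-\infty$, while $s+t=\log(g(x)/x^2)$. Since $wb+ye+v\in\partial K$, Lemma 6 gives $\mu_{wb+ye,\,v}$ an atom of mass at least $1$ at $\lambda=-1$. Hence
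$$S(s+\log2,t+\log2)-S(s,t)=\int\Big(\frac1{1+\lambda^2/4}-\frac1{1+\lambda^2}\Big)d\mu_{wb+ye,\,v}\ge\frac3{10}.$$
Along a sequence with $s+t\to+\infty$ or $s+t\to-\infty$, the left side would tend to zero. So $g(x)/x^2$ stays between two positive constants as $x\downarrow0$.

**The limit.** For $\zeta>0$, let $a_\zeta=\zeta b+e/\zeta$ and $\mu_\zeta=\mu_{a_\zeta,v}$. For fixed $\xi>0$, formula (5) reads
$$\int\frac{\xi\,d\mu_\zeta(\lambda)}{\xi+i\lambda}=\xi\zeta\,A(\xi\zeta,\xi/\zeta)+\frac\xi\zeta\,B(\xi\zeta,\xi/\zeta).\tag{15}$$
By (13), the last term has a finite real limit as $\zeta\to\infty$. The left side is bounded, so the first term on the right is bounded too. The function $\zeta\mapsto A(\xi\zeta,\xi/\zeta)$ either vanishes identically or has no zeros. In the second case, (13) applies to its reciprocal. Thus the first term also has a finite real limit.

A finite measure on $\mathbb R$ is determined by the transform on the left of (15), and reflecting the measure conjugates the transform. It follows that $\mu_\zeta$ converges vaguely to a finite measure $\mu_\infty$ that is symmetric about $0$.

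For $\zeta=g(x)^{-1/2}$, the point $a_\zeta+\zeta xv$ lies on $\partial K$. So $\mu_\zeta$ has an atom of mass at least $1$ at $-\sqrt{g(x)}/x$. Every limit point of this quantity as $x\downarrow0$ is then an atom of $\mu_\infty$ of mass at least $1$. There are only finitely many such atoms, and the set of limit points is connected. It therefore consists of one point $-\sqrt c$, with $0<c<\infty$.

By symmetry, $\mu_\infty$ also has an atom at $\sqrt c$. Fix $0<\lambda<\sqrt c$. For all large $\zeta$, the support of $\mu_\zeta$ extends beyond $\lambda$, so $\lambda a_\zeta-v\notin K$. This says that $g(-1/(\lambda\zeta))>\zeta^{-2}$. Hence
$$\liminf_{x\uparrow0}g(x)/x^2\ge c.$$
If $g'(0-)=0$, the whole argument now applies to $-v$. It shows that the limit from the left exists and is at most $c$. This proves Theorem 2.

Necessity in Theorem 1 follows. Cut $\Omega$ by a plane through an interior point and a given tangent line. The boundary of the section is $C^2$. It contains no segment, because an endpoint of a maximal segment would contradict the last assertion of Theorem 2. The first assertion then makes its curvature positive everywhere.

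## 5 Cones in three dimensions

**Proof of Theorem 3.** A semialgebraic $\Omega$ has finitely many corners. Fix a boundary point and one of its two sides. Choose coordinates in which $\Omega$ is locally the epigraph of $g$, the chosen side is $x\ge0$, and $g(0)=g'(0+)=0$. On that side, $g$ is either zero near $0$ or is positive and given by a convergent Puiseux series.

Suppose a real-spectrum barrier exists. By Theorem 2, each nonzero series begins with $cx^2$. So each curved side is $C^2$ and positively curved up to its endpoint. At a point that is not a corner, the same theorem shows that both sides are straight, or that both are curved with the same $c$. This is the stated condition.

Conversely, assume the condition. We show that each side of each boundary point lies locally on the boundary of a set $O\supset\Omega$, where $O$ is a half-plane or a positively curved $C^{2,\varepsilon}$ convex body. A straight side needs only a half-plane.

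On a curved side, the Puiseux series begins with $cx^2$, so $g''$ is Hölder continuous. If the point is a corner, redefine $g(x)=cx^2$ for $x<0$. In either case, for small $\delta$, we have $g\in C^{2,\varepsilon}[-\delta,\delta]$ and $g''>0$. Moreover, $\Omega$ lies above the function $\bar g$ that continues $g$ by its tangent lines at $\pm\delta$.

Choose a smooth cutoff $0\le\psi\le1$ that equals $1$ near $0$ and is supported in $(-\delta/2,\delta/2)$. Define $\tilde g$ on $\mathbb R$ by
$$\tilde g''=\psi g''+(1-\psi)\eta,\qquad\tilde g(0)=\tilde g'(0)=0.$$
Then $\tilde g=g$ near $0$. For small $\eta>0$, we have $|\tilde g'|\le|\bar g'|$ on the projection of $\Omega$ to the $x$-axis, and hence $\tilde g\le\bar g$ there. For $L>\max_\Omega y$, set
$$O=\{y\ge\tilde g(x)+(y-L)_+^3\}.$$
This compact convex set contains $\Omega$ and has $C^{2,\varepsilon}$ boundary. The boundary is positively curved, because $\tilde g''>0$ and its tangent is vertical only where $y>L$.

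By compactness, the boundaries of finitely many such sets cover $\partial\Omega$. For each body, take the barrier of Theorem 1 on the cone over it. For each half-plane, take $-\log\ell$, where $\ell$ is the corresponding linear form. The sum has real spectrum on $K$, and $\operatorname{mult}\ge1$ on $\partial K$. By Lemma 6, it is a normal barrier. ∎

**The last assertion of Theorem 1.** Positively curved $C^2$ bodies around the origin correspond to support functions $f\in C^2(S^1)$ with $f>0$ and $f+f''>0$. These functions form an open set $\mathcal O$ in a Banach space. Let $\mathcal O_N$ consist of those whose cones have a real-spectrum barrier of parameter at most $N$.

Having such a barrier passes to Hausdorff limits with nonempty interior. Indeed, normalize the barriers to vanish at a common interior point. They are convex, and locally bounded by (1), so a subsequence converges locally uniformly. The intervals $I(a,u)$ converge. Weak limits of the measures satisfy (1) and keep mass at least $1$ at both endpoints. Lemma 6 then applies to the limit.

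Thus $\mathcal O_N$ is closed in $\mathcal O$. Suppose it contains a ball around $f$. Take a $C^1$, piecewise $C^2$ function $j$ whose second derivative has a jump. For small $\delta>0$, every sum of $f$ and a mollification of $\delta j$ lies in that ball. So the cone over the body with support function $f+\delta j$ has a real-spectrum barrier. This body has a $C^1$ boundary with a jump in curvature, contrary to Theorem 2.

Hence each $\mathcal O_N$ is nowhere dense. By Baire's theorem, a generic member of $\mathcal O$ has no real-spectrum barrier. This completes the proof of Theorem 1. ∎

## 6 Excluding limits of hyperbolic barriers

We use standard facts on plurisubharmonic functions from [8]. The Lelong number $\operatorname{Lel}(U,b)$ is the common limit, as $t\downarrow0$, of the maximum and the mean of $U$ on the ball $|z-b|\le t$, each divided by $\log t$. Siu's theorem [9] states that for plurisubharmonic $U\not\equiv-\infty$ and $c>0$, the set $\{b:\operatorname{Lel}(U,b)\ge c\}$ is complex analytic.

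**Proof of Theorem 4.** Let $F$ be the limit barrier and $\nu$ its parameter. Homogeneity gives $c_k\deg H_k\to\nu$. The eigenvalue measures of $H_k$, weighted by $c_k$, are eventually supported in any given neighborhood of $I(a,u)$. Their weak limits satisfy (1). So $F$ has real spectrum and the measures converge. By (4), the functions $U_k=c_k\log|H_k|$ converge pointwise on $T$ to $-\operatorname{Re}F$.

On a real cube in $\operatorname{int}K$, the $U_k$ are eventually concave and converge uniformly. A polynomial of degree $N$ that is bounded by $1$ on this cube is bounded by $C_R^N$ on the complex ball of radius $R$, by the Bernstein–Walsh inequality. Thus the $U_k$ are locally bounded above on $\mathbb C^n$, uniformly in $k$. A subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $U$ with
$$U=-\operatorname{Re}F\ \text{ on }T,\qquad U(\zeta z)=U(z)+\nu\log|\zeta|\quad(\zeta\in\mathbb C^*).\tag{16}$$

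Let $b\in\partial K$. The maximum and the mean of $U(b+tz)/\log(1/t)$ over $|z|\le1$ have the same limit $-\operatorname{Lel}(U,b)$. So this function converges to that constant in $L^1$ of the ball. For $z=a+iu\in T$, the intervals $I(b+ta,tu)$ remain bounded as $t\downarrow0$. Hence (4) gives
$$U(b+tz)=-F(b+ta)+O(1).$$
By Lemma 6, $\operatorname{Lel}(U,b)=\operatorname{mult}(b)\ge1$.

By the theorems of Siu and Chow, $Z=\{\operatorname{Lel}(U,\cdot)\ge1\}$ is an algebraic cone. It contains $\partial K$ and misses $T$. Its components of codimension at least two meet $\mathbb R^n$ in sets of dimension at most $n-2$, which are nowhere dense in $\partial K$. So a homogeneous polynomial $f$ defining its hypersurface components vanishes on all of $\partial K$.

The real polynomial $H(z)=f(z)\overline{f(\bar z)}$ is positive on $\operatorname{int}K$ and has no zeros in $T$. It is therefore hyperbolic in every direction of $\operatorname{int}K$. Since $\operatorname{int}K$ is a connected component of $\{H\ne0\}\cap\mathbb R^n$, its hyperbolicity cone is $K$ [3]. ∎

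The last three paragraphs use only real spectrum, normality and (16). They therefore also apply to a normal barrier $F(a)=-\operatorname{tr}\log A(a)$, where $A$ is a self-adjoint linear pencil in a von Neumann algebra with a finite faithful normal trace, and $A(a)$ is positive and invertible on $\operatorname{int}K$. Multiplicativity of the Fuglede–Kadison determinant gives (1) and (16) with $U(z)=\operatorname{tr}\log|A(z)|$, which is plurisubharmonic by [10]. So these barriers, too, occur only on hyperbolicity cones.

It remains to show that $K_2$ is not a hyperbolicity cone. We use the divisibility argument of [2]. The partial derivatives
$$q_w=2w(2w^2-x^2-y^2),\qquad q_x=-2x(w^2+2x^2),\qquad q_y=-2y(w^2+2y^2)$$
have no common complex zero except the origin, so $q$ is irreducible. A polynomial with hyperbolicity cone $K_2$ vanishes on $\partial K_2$, and is thus divisible by $q$. It is also hyperbolic in the interior direction $(1,0,0)$. This is impossible, since $q(t,1,0)=t^4-t^2-1$ has two nonreal roots.

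Consequently, a real-spectrum barrier on $K_2$ is neither a limit as in Theorem 4 nor a tracial log-determinant as above. In particular, the Helton–Vinnikov determinantal representation of ternary hyperbolic polynomials [11] does not extend to real-spectrum barriers in three variables.

## Checks, attribution, and status

No proof above depends on computation. The question was prompted by the nonreal roots in [2].

Holomorphic functions with nonnegative real part on tube domains are classical [12]. Integral representations along lines were used to study self-concordance in [7, 13]. For Hermitian matrices, a distribution whose marginals are spectral measures is the Wigner distribution of Schwonnek and Werner [14]. The use of a Laplacian to place point masses on tangent hyperplanes appears, for the disc, in Boman's work [15]. Inequality (14) can be viewed as a continuous relative of Brändén's jump-system theorem for polynomials with the half-plane property [16]. We know of no earlier statement of Theorems 1–4.

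**AI and review disclosure.** This paper was produced by an AI system. It has not been refereed or formally verified.

## References

[1] L. Tunçel, *Polynomial optimization with a focus on hyperbolic polynomials*, Oberwolfach Report 14/2017, 797–800.

[2] A. Kriebel, *A negative-curvature normal barrier on an algebraic cone that is not a hyperbolicity cone*, preprint, version 1.0.0, October 17, 2026.

[3] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8** (1959), 957–965.

[4] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

[5] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems*, SIAM J. Optim. **26** (2016), 139–170.

[6] J. Dahl, L. Tunçel, and L. Vandenberghe, *New complexity bounds for primal–dual interior-point algorithms in conic optimization*, arXiv:2509.10263.

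[7] J. Saunderson, *Sparsification of sums with respect to convex cones*, arXiv:2512.21812.

[8] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

[9] Y.-T. Siu, *Analyticity of sets associated to Lelong numbers and the extension of closed positive currents*, Invent. Math. **27** (1974), 53–156.

[10] L. G. Brown, *Lidskii's theorem in the type II case*, in Geometric Methods in Operator Algebras (Kyoto, 1983), Longman, 1986, 1–35.

[11] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. **60** (2007), 654–674.

[12] V. S. Vladimirov, *Generalized Functions in Mathematical Physics*, Mir, 1979.

[13] K. He, J. Saunderson, and H. Fawzi, *Operator convexity along lines, self-concordance, and sandwiched Rényi entropies*, arXiv:2502.05627.

[14] R. Schwonnek and R. F. Werner, *Wigner distributions for n arbitrary observables*, arXiv:1802.08342.

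[15] J. Boman, *A hypersurface containing the support of a Radon transform must be an ellipsoid. I*, arXiv:1910.01725.

[16] P. Brändén, *Polynomials with the half-plane property and matroid theory*, Adv. Math. **216** (2007), 302–320.
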